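# Optimal Rates for Total Variation Denoising with Local Variance Constraints on Growing Windows

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation denoising with bounds on the local variance of the residual is analyzed for $m\times m$ images and windows of side $\omega=m^{\theta+o(1)}$, $0<\theta<1$. We consider anisotropic total variation on a periodic grid, Gaussian white noise, one deterministic threshold, and the mean filter, possibly with a floor on the tripled window. Over a ball of bounded images of bounded variation, the smallest worst-case mean squared error achievable by any threshold and floor is $m^{-\max\{1/2+\theta/4,\,\theta\}+o(1)}$. This is worse by a power of $m$ than the error obtained with a scalar regularization parameter. The extreme value threshold of Dong, Hintermüller and Rincon-Camacho gives $m^{-\theta+o(1)}$, so it has the best exponent in this family exactly when $\theta\ge2/3$. For $\theta<2/3$ the optimum is attained with a vanishing floor and a threshold which the true image violates in many windows. Whether the floor can be omitted in that range is left open.

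## 1 Introduction

Noise removal requires strong smoothing in homogeneous parts of an image and little smoothing near details. A common way to distinguish the two is to inspect the variance of the residual in a sliding window. We determine how accurate the resulting variational model can be.

Let $\hat u$ be an image on the periodic grid $\Omega=(\mathbb Z/m\mathbb Z)^2$, observed as

$$z=\hat u+\eta, \tag{1.1}$$

where the entries of $\eta$ are independent standard normal variables. We write $J(u)=\sum_e|\nabla_eu|$, where $e$ runs over the edges between neighboring pixels. This is the exact total variation of the associated piecewise constant function. The model of Rudin, Osher and Fatemi (ROF) [14], with a fidelity weight that may depend on the pixel, reads

$$\text{minimize}\quad J(u)+\frac12\sum_{y\in\Omega}\lambda(y)(u-z)^2(y). \tag{1.2}$$

Almansa et al. [1] and Dong, Hintermüller and Rincon-Camacho [6] derive $\lambda$ from the multipliers of the problem

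$$\text{minimize}\quad J(u)\quad\text{subject to}\quad S(u)(x)\le B\quad\text{for all }x\in\Omega. \tag{1.3}$$

Here $S(u)(x)$ is an average of $(z-u)^2$ over a window of side $\omega$ around $x$. In [6] the threshold $B$ is obtained from the Gumbel approximation for the largest local variance of the noise, and the influence of $\omega$ is examined numerically. In [7] only a fraction of the local constraints is expected to hold. Windows of several sizes are combined in [8], where the thresholds make $\hat u$ feasible with prescribed probability. Further selection algorithms are given in [11]. These works do not determine the error rate of (1.3).

Much more is known for a scalar parameter. On the class

$$\mathcal B=\{\hat u:\Omega\to[0,1]\;:\;J(\hat u)\le m\},$$

which corresponds to total variation at most one on the unit square, ROF denoising has mean squared error $m^{-1}$ up to logarithmic factors [9]. This is the minimax exponent for total variation balls [15]. It is also attained with one global variance constraint [2]. Nearly minimax estimators with multiscale *linear* constraints are constructed in [4], and pixelwise bounds for a scalar parameter are proved in [17].

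We ask how far (1.3) can be improved by changing the threshold when the window grows like a power of $m$. Let $p$ be the probability that $\hat u$ violates some constraint centered in a given window. We prove that the worst-case error on $\mathcal B$ is at least

$$\Psi=\frac p\omega+\min\Big\{\frac1\omega,\frac{\sqrt\omega}{pm}\Big\} \tag{1.4}$$

up to a factor $m^{o(1)}$. For the mean filter with a small floor we prove the matching upper bound whenever $|B-1|\le(\ln m)/\omega$. Minimization over $p$ gives the order $\min\{\omega^{-1/4}m^{-1/2},\omega^{-1}\}$, with a transition at $\omega=m^{2/3}$. The results concern minimizers of (1.3), rather than the output of the early-stopped iteration in [6].

The second term of (1.4) comes from details of contrast about $\omega^{-1/2}$, which is the classical detection limit of a $\chi^2$ test on $\omega^2$ pixels [10]. The first term is noise that remains in the restored image. The triangle inequality shows only that a typical violated window contains a squared error $m^{o(1)}$. We show that it forces a squared error of at least $\omega^{1-o(1)}$ nearby.

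This requires information on the largest ratio of noise mass to perimeter. Its order of growth is due to Ding and Wirth [5], following Leighton and Shor [12] and Talagrand [16]. We need in addition that it increases by a fixed factor between two different powers of the scale. Sharp asymptotics for continuum versions of this problem are studied in [3, 13]. We prove the lattice statement directly, by a coarse-graining argument in the same spirit.

Section 2 states the results and collects estimates for the noise. The lower bounds are proved in Sect. 3 and the upper bounds in Sect. 4. Section 5 contains conclusions, and Appendix A proves the growth estimate.

## 2 The Locally Constrained Model

Squares are axis-parallel squares of pixels, and distances are taken in the maximum norm. For odd $k$, the square $kQ$ is concentric with $Q$ and has $k$ times its side. We write $\|\cdot\|_A$ and $\|\cdot\|_{1,A}$ for the unnormalized $\ell^2$- and $\ell^1$-norms on $A$, and omit $A$ if $A=\Omega$. Further, $J_A$ is the variation along edges with both ends in $A$, $P(A)=J(1_A)$, and $\varphi(A)=\sum_A\varphi$.

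Throughout, $0<\theta<1$ is fixed, $\omega=m^{\theta+o(1)}$ is odd, and $m$ is large. The constants $c,C>0$ may depend on $\theta$ and on the fixed exponents $\gamma,\beta$ introduced below. We set $L=\ln m$ and let $K$ be the least odd integer above $e^{\sqrt L}$. Thus $L^C=o(K)$ and $K^C=m^{o(1)}$.

### 2.1 Error Rates

Let $W_x$ be the $\omega\times\omega$ window centered at $x$. For a *floor* $\epsilon_0\in[0,1]$ put

$$w_x=(1-\epsilon_0)1_{W_x}+\epsilon_01_{3W_x},\qquad \|\varphi\|_x^2=\langle w_x,\varphi^2\rangle,\qquad S(u)(x)=\frac{\|z-u\|_x^2}{w_x(\Omega)}. \tag{2.1}$$

For $\epsilon_0=0$ this is the estimator of [6, (3.2)]. A positive floor occurs in the mean filter of [6, Sect. 2.1]. We restrict it to $3W_x$ so that the constraints remain local.

For any measurable choice of a minimizer $u$ of (1.3), define

$$\mathcal R=\sup_{\hat u\in\mathcal B}\frac{\mathbb E\|u-\hat u\|^2}{m^2},\qquad p=\mathbb P\big(S(\hat u)(x)>B\text{ for some }x\in W_0\big).$$

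The probability $p$ does not depend on $\hat u$.

**Theorem 1** *Let $\omega=m^{\theta+o(1)}$ with $0<\theta<1$. Let $B>0$ and $\epsilon_0\in[0,1]$ be deterministic, possibly depending on $m$, and let $\Psi$ be given by (1.4).*

(i) *We have $\mathcal R\ge m^{-o(1)}\Psi$.*

(ii) *If $|B-1|\le L/\omega$, then $\mathcal R\le CL^2/\omega$.*

(iii) *If $|B-1|\le L/\omega$ and $\epsilon_0=\exp(-L^{3/4})$, then $\mathcal R\le m^{o(1)}\Psi$.*

**Corollary 2** *In the setting of Theorem 1,*

$$\inf_{B,\epsilon_0}\mathcal R=m^{-\max\{1/2+\theta/4,\;\theta\}+o(1)}.$$

*For $\epsilon_0=0$ and the threshold of [6, (3.12)], we have $\mathcal R=m^{-\theta+o(1)}$.*

*Proof* The threshold of [6] satisfies $\omega^2B=T+c_0/(m^2\mathfrak f(T))$. Here $c_0>0$ is an absolute constant, $\mathfrak f$ is the $\chi^2_{\omega^2}$ density, and $T$ is its $(1-m^{-2})$-quantile. We have $\omega^2\le T\le\omega^2+C\omega\sqrt L$. The number $m^2\mathfrak f(T)$ is the hazard rate at $T$. By log-concavity it is at least the hazard rate at $\omega^2$, which exceeds $c/\omega$. Hence (ii) applies. Also $p\le\omega^2/m^2$, so $\Psi\ge1/\omega$. This proves the second assertion.

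For every $p$ we have $\Psi\ge\min\{\omega^{-1},\omega^{-1/4}m^{-1/2}\}$, which gives the lower bound for the infimum. For $\theta\ge2/3$ it is attained by the threshold just considered. For $\theta<2/3$, use the continuity of $p$ in $B$ to choose $p=\omega^{3/4}m^{-1/2}$. Then $|B-1|\le L/\omega$ by (2.6) below, and (iii) applies. □

### 2.2 First-order Conditions

Put $b=Bw_x(\Omega)$, and let $s_x=b-\|\eta\|_x^2$ be the slack of the true image. In terms of the error $h=u-\hat u$, the constraints read

$$\|h\|_x^2-2\langle w_x\eta,h\rangle\le s_x. \tag{2.2}$$

We call $x$ *violated* if $s_x<0$ and *tight* if $s_x\le\omega/L$. We also fix a covering of $\Omega$ by windows, called *blocks*, such that each pixel lies in at most four of them. A block is tight if it contains a tight point.

The feasible set of (1.3) is compact, and $z$ is strictly feasible. Hence a minimizer $u$ exists and has multipliers $\mu_x\ge0$ that vanish on inactive constraints. With $\lambda=\sum_x\mu_xw_x$, there is an edge field $q$ such that

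$$|q_e|\le1,\qquad q_e\nabla_eu=|\nabla_eu|,\qquad \langle q,\nabla\varphi\rangle=\langle\lambda(z-u),\varphi\rangle\quad\text{for all }\varphi. \tag{2.3}$$

In particular $|\lambda(z-u)|\le4$. Moreover,

$$\|u\|_\infty\le\|z\|_\infty+\sqrt B. \tag{2.4}$$

For constant $u$ this follows from feasibility. If a nonconstant $u$ had $\max u>\max z$, lowering it slightly where it is maximal would preserve feasibility and decrease $J$. The minimum is treated in the same way. Consequently, for $B\le2$, events of probability $O(m^{-10})$ contribute $O(m^{-4})$ to $\mathcal R$.

### 2.3 Estimates for the Noise

For a square $Q$ of side $r\le m/3$, which we regard as a subset of the plane, set

$$X(Q)=\max_{\emptyset\ne A\subset Q}\frac{|\eta(A)|}{P(A)},\qquad a(r)=\mathbb EX(Q).$$

The maximum is attained at a connected set. By [5, Theorem 1.6, Proposition 2.2 and (11)],

$$c(\ln r)^{3/4}\le a(r)\le C(\ln r)^{3/4}\qquad(r\ge2). \tag{2.5}$$

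The following complement is proved in Appendix A.

**Proposition 3** *For every $\gamma\in(0,1)$ there is $\kappa\in(0,1/10)$ such that $a(R)\ge(1+10\kappa)a(r)$ for all sufficiently large $r$ and all $R\ge r^{1+\gamma}$.*

**Lemma 4** *There is an event $\mathcal E$ of probability at least $1-m^{-10}$ on which, for all squares $Q$ (including $\Omega$) and all $\varphi$,*

$$\big|\|\eta\|_Q^2-|Q|\big|\le C\big(\sqrt{L|Q|}+L\big), \tag{2.6}$$

$$|\langle\eta,\varphi1_Q\rangle|\le CL\big(J_Q(\varphi)+\|\varphi\|_Q\big), \tag{2.7}$$

$$|X(Q)-a(r)|\le C\sqrt L\quad\text{if }Q\text{ has side }r\le m/3. \tag{2.8}$$

*Proof* There are at most $m^3$ squares, so union bounds suffice. Estimate (2.6) is the usual $\chi^2$ tail bound. Since $P(A)\ge4|A|^{1/2}$, Gaussian concentration gives (2.8).

Let $D$ be the incidence matrix of the nonperiodic grid $Q$. By [9, Proposition 4], the columns of its pseudoinverse $D^\dagger$ have norm at most $C\sqrt L$. On $Q$ write $\varphi=\bar\varphi+D^\dagger D\varphi$, with $\bar\varphi$ the mean. Gaussian tail bounds for the products of $\eta$ with $1_Q$ and with these columns give (2.7). □

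The proof of (2.7) uses only sub-Gaussian tails of linear functionals of $\eta$. We also note that $X(Q)\le L$ on $\mathcal E$.

The function $\lambda$ is a combination of indicators of squares, in which $W_x$ has weight $(1-\epsilon_0)\mu_x$ and $3W_x$ has weight $\epsilon_0\mu_x$. Let $\Lambda(A)$ be the total weight of those squares that meet $A$. Restricting a finitely supported sequence to an interval does not increase its variation. Hence, if $Q$ and $W$ are squares of side at most $m/3$ and $\varphi$ is supported in $Q$, then

$$J(\varphi1_W)\le J(\varphi),\qquad |\langle\lambda\eta,\varphi\rangle|\le\Lambda(\operatorname{supp}\varphi)\,X(Q)\,J(\varphi). \tag{2.9}$$

The second inequality follows from the first and the coarea formula. It holds for any nonnegative weights.

If $|B-1|\le L/\omega$, then (2.2), (2.6) and (2.7) give, on $\mathcal E$,

$$|s_x|\le10L\omega,\qquad \|h\|_{W_x}^2\le\|h\|_x^2\le CL\big(\omega+J_{3W_x}(h)\big). \tag{2.10}$$

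**Lemma 5** *Let $p_\pm=\mathbb P(\min_{x\in W_0}s_x\le\pm\omega/L)$. Then $p_-\le p\le p_+\le2p_-+m^{-10}$.*

*Proof* The variable $Y=\max_{x\in W_0}\|\eta\|_x^2$ is homogeneous of degree two in the $d=25\omega^2$ values of $\eta$ on $5W_0$. Consider the set in $\mathbb R^d$ on which $Y\ge\max\{b-\omega/L,\omega^2/2\}$ and $|\|\eta\|_{5W_0}^2-d|\le C\omega\sqrt L$. Its Gaussian measure is at least $p_+-m^{-10}$.

Multiplication by $\sqrt{1+t}$, with $t=4/(L\omega)$, maps this set into $\{Y\ge b+\omega/L\}$. It changes the measure by the factor $(1+t)^{d/2}\exp(-t\|\eta\|_{5W_0}^2/2)$, which is $1+o(1)$ uniformly on the set. □

## 3 Lower Bounds

### 3.1 Noise Retained near Violated Constraints

**Proposition 6** *Let $\hat u=0$ and fix $0<\gamma<1/5$. On $\mathcal E$, every $x$ with $s_x\le-\omega/L$ satisfies $\|u\|_{11W_x}^2\ge\omega^{1-5\gamma}$.*

*Proof* We may assume that $\|u\|_{11W_x}^2\le\omega$. By (2.2) and (2.7),

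$$J_{3W_x}(u)\ge c\omega/L^2. \tag{3.1}$$

We shall bound this variation in terms of $\|u\|_{11W_x}$.

First, $\Lambda(5W_x)\le C$. Indeed, every square counted in $\Lambda(5W_x)$ lies in $11W_x$ and contains one of a bounded number of fixed squares of side $\lfloor\omega/3\rfloor$. Thus $\lambda\ge c\Lambda(5W_x)$ on one of the latter. There the norm of $\eta-u$ is at least $\omega/4$, whereas $|\lambda(\eta-u)|\le4$.

Choose powers of two $r_0\in[\omega^\gamma,2\omega^\gamma)$ and $r_1\in(\sqrt\omega/2,\sqrt\omega]$. In planar coordinates around $x$, cover $3W_x$ by $O(\omega)$ dyadic squares of side $r_1$. With $\kappa$ from Proposition 3, call a dyadic square $Q$ of side $r$ *subcritical* if

$$\Lambda(3Q)\,a(3r)\le1-\kappa.$$

Subdivide each square until it is subcritical or has side $r_0$. Let $n$ be the number of final squares. By (2.5) and (2.8), $X$ equals its mean up to a factor $1+o(1)$ on all squares of side at least $r_0$.

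*Variation on a final square.* Let $Q_t$ be $Q$ enlarged by $t$ layers of pixels, $1\le t\le r$. Let $d_t$ be the sum, over edges leaving $Q_t$, of $|u|$ at the inner endpoint. If $Q$ is subcritical, test (2.3) with $\varphi=u1_{Q_t}$. Since $\lambda u\varphi\ge0$, (2.9) gives

$$J_{Q_t}(u)-d_t\le\langle\lambda\eta,\varphi\rangle\le(1-\kappa/2)\big(J_{Q_t}(u)+d_t\big).$$

Thus $J_{Q_1}(u)\le4d_t/\kappa$. As $\sum_td_t\le2\|u\|_{1,3Q}\le6r\|u\|_{3Q}$, we get $J_{Q_1}(u)\le C\|u\|_{3Q}$. If $Q$ has side $r_0$, we have directly $J_{Q_1}(u)\le12r_0\|u\|_{3Q}$. Each pixel lies in at most nine squares $3Q$ of each size. Therefore

$$J_{3W_x}(u)\le Cr_0\sqrt{nL}\,\|u\|_{11W_x}. \tag{3.2}$$

*Number of final squares.* Fix $r$, and consider the squares of side $r$ that were subdivided. Let $Q'$ run through their dyadic ancestors of side $r_0r$. Then $3Q'\subset5W_x$ and $r_0r\ge(3r)^{1+\gamma}$. Proposition 3 yields

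$$\Lambda(3Q')\,a(r_0r)\ge(1-\kappa)(1+10\kappa).$$

In particular $\Lambda(3Q')\ge1/L$. Let $\Lambda_0(Q')$ be the weight of the squares that meet $3Q'$ without containing it. Each weighted square contributes to $\Lambda_0(Q')$ for at most $C\omega$ ancestors. Since $\Lambda(5W_x)\le C$, at most $CL\omega$ ancestors have $\Lambda_0(Q')>\kappa\Lambda(3Q')$.

For any other ancestor, take $A\subset Q'$ attaining $X(Q')$. By (2.9),

$$|\langle\lambda\eta,1_A\rangle|\ge(1-2\kappa)\Lambda(3Q')X(Q')P(A)\ge(1+\kappa)P(A).$$

On the other hand, $|\langle\lambda(\eta-u),1_A\rangle|\le P(A)$ by (2.3). Hence $\kappa P(A)\le C|A|^{1/2}\|u\|_{Q'}$, and so $\|u\|_{Q'}\ge c$. The ancestors are disjoint, so there are at most $C\omega$ of this kind.

It follows that at most $CL\omega r_0^2$ squares of each size are subdivided, and $n\le CL^2\omega r_0^2$. Now (3.1) and (3.2) give $\|u\|_{11W_x}^2\ge c\omega/(L^7r_0^4)\ge\omega^{1-5\gamma}$. □

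Choose $cm^2/\omega^2$ windows $W$ for which the squares $13W$ are disjoint. Proposition 6 applies to some point of a given $W$ with probability at least $p_--m^{-10}$. Since $\gamma$ is arbitrary, Lemma 5 implies

$$\mathcal R\ge m^{-o(1)}p/\omega\qquad\text{if }p\ge m^{-5}. \tag{3.3}$$

### 3.2 Details Lost between Violated Constraints

The variation spent on violated constraints may be much larger than $J(\hat u)$. We therefore estimate the variation of $u$ away from these constraints only.

**Proposition 7** *If $p\le K^{-4}$, then $\mathcal R\ge m^{-o(1)}\min\{1/\omega,\sqrt\omega/(pm)\}$.*

*Proof* The assumption implies $B\ge1/2$. Set

$$\delta=\frac1{L\sqrt\omega},\qquad H=\Big\lfloor K^{-2}\min\big\{m,(m\omega^{3/2}/p)^{1/2}\big\}\Big\rfloor,\qquad \ell=\Big\lceil\frac{2\delta H^2}m\Big\rceil.$$

Both $H/\omega$ and $\delta H^2/m$ exceed a positive power of $m$, and $\ell=o(H)$. On a square $U$ of side $H$, let $\hat u$ alternate between $0$ and $\delta$ in vertical stripes of width $\ell$. Put $\hat u=0$ elsewhere. Then $J(\hat u)\le\delta(H^2/\ell+4H)\le m$, so $\hat u\in\mathcal B$.

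Let $Z$ be the union of $\Omega\setminus U$ and the tight points. Call a block *exceptional* if it contains a pixel of $U$ within distance $21LK\omega$ of $Z$. The number $n$ of such blocks has expectation at most $C(LK)^2(p_+H^2/\omega^2+H/\omega)$. With probability $1-o(1)$, the event $\mathcal E$ occurs and

$$n\le K^3\big(pH^2/\omega^2+H/\omega\big),\qquad \max_x|\langle w_x\eta,\hat u\rangle|\le\sqrt\omega.$$

We work on this event. Then

$$n\sqrt\omega=o(m),\qquad n\omega^2=o(H^2). \tag{3.4}$$

Since $\|\hat u\|_x^2\le9\omega/L^2$, the slack $s_x'=b-\|z\|_x^2$ of the zero image equals $s_x+o(\omega/L)$. Thus $s_x'\ge\omega/(2L)$ if $x$ is not tight.

Define

$$\chi(y)=\min\Big\{1,\;m^{-20}\exp\frac{\operatorname{dist}(y,Z)}{K\omega}\Big\},\qquad I=\sum_e\chi_e|\nabla_eu|,$$

where $\chi_e$ is the smaller value of $\chi$ at the ends of $e$. We claim that $I=o(m)$.

If $B>1+L/\omega$, no point is tight, so zero is feasible and $I=0$. Otherwise $s_x'\le11L\omega$. As in (2.10), feasibility gives

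$$\|u\|_x^2\le CL\big(\omega+J_{3W_x}(u)\big). \tag{3.5}$$

For every window $W$, complementarity and (2.3) yield

$$b\sum_{x\in W}\mu_x\le\sum_{5W}\lambda(z-u)^2\le4\|z-u\|_{1,5W}\le100\,\omega\sqrt b.$$

Hence $\sum_{x\in W}\mu_x\le C$.

We test (2.3) with $\chi u$. Every edge on which $\chi$ varies has an end in an exceptional block. By the product rule and (3.5),

$$\langle q,\nabla(\chi u)\rangle\ge I-\frac CK\sum_{W_x\text{ exceptional}}\chi(x)\|u\|_x\ge(1-o(1))I-n\sqrt\omega. \tag{3.6}$$

The right-hand side of (2.3) is $\sum_x\mu_x\langle w_x(z-u),\chi u\rangle$. For $x\in Z$ we have $\chi\le2m^{-20}$ on $3W_x$. By (2.4) and $|\lambda(z-u)|\le4$, these terms contribute at most $1$ in total. For an active $x\notin Z$,

$$\langle w_x(z-u),u\rangle=-\tfrac12\big(s_x'+\|u\|_x^2\big)\le-\frac\omega{4L}-\frac12\|u\|_x^2.$$

On $3W_x$ write $\chi=\chi(x)(1+\psi)$, so that $|\psi|\le C/K$ and $|\nabla\psi|\le C/(K\omega)$. Apply (2.7) to $\psi u$ on $W_x$ and on $3W_x$, and average with weights $1-\epsilon_0$ and $\epsilon_0$. Together with $\|\hat u\|_x^2\le\omega$, this gives

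$$|\langle w_x(z-u),\psi u\rangle|\le\frac{CL}K\big(J_{3W_x}(u)+\|u\|_x^2+\omega\big).$$

The last two terms are absorbed by the preceding negative terms. Thus $\langle w_x(z-u),\chi u\rangle\le(CL/K)\chi(x)J_{3W_x}(u)$. By the bound on the multipliers, the right-hand side of (2.3) is at most $o(1)I+1$. With (3.4) and (3.6), this proves the claim.

Let $v$ be zero on the exceptional blocks, and equal to the truncation of $u$ to $[0,\delta]$ elsewhere. Since $\chi=1$ on the rest of $U$, we have $J_U(v)\le I+4\delta\omega n=o(m)$. Comparing pixels of $U$ at horizontal distance $\ell$ shows that

$$2\|v-\hat u\|_{1,U}\ge\delta H(H-\ell)-\ell J_U(v)=(1-o(1))\delta H^2.$$

By (3.4), $\|u-\hat u\|_{1,U}\ge\|v-\hat u\|_{1,U}-\delta n\omega^2\ge\delta H^2/3$. Therefore $\|u-\hat u\|^2\ge\delta^2H^2/9$, which gives the assertion. □

*Proof of Theorem 1(i)* For $p>K^{-4}$ use (3.3). For $p<m^{-5}$ use Proposition 7. In the remaining range combine the two. □

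## 4 Upper Bounds

### 4.1 A Bound for Every Floor

*Proof of Theorem 1(ii)* Work on $\mathcal E$ and let $g=(30L/\omega)\eta$. Then

$$\|g\|_x^2-2\langle w_x\eta,g\rangle\le-15L\omega\le s_x-\omega/L. \tag{4.1}$$

Thus $\hat u+g$ is feasible, and $J(h)\le2m+J(g)\le CLm^2/\omega$. Summing (2.2) over $x$ gives $\|h\|^2-2\langle\eta,h\rangle\le10Lm^2/\omega$. By (2.7), $\|h\|^2\le CL^2m^2/\omega$. □

For (iii) we may pass to a subsequence along which $\ln(1/p)/L\to\beta\in[0,\infty]$. If $\beta=0$ or $\beta\ge1-3\theta/2$, then $\Psi=m^{o(1)}/\omega$ and (ii) suffices. For the rest of this section we therefore assume the hypotheses of (iii) and

$$p=m^{-\beta+o(1)},\qquad0<\beta<1-3\theta/2.$$

### 4.2 Local Subproblems

The blocks split into a bounded number of families within which the slacks on different blocks are independent. By Lemma 5 and binomial tail bounds, there is a constant $k=k(\beta)$ such that the following hold with probability $1-O(m^{-10})$:

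(a) no square of side at most $\omega m^{\beta/4}$ meets more than $k$ tight blocks;

(b) the number $n$ of tight blocks is at most $Kpm^2/\omega^2$;

(c) every square of side $D=\lceil K\omega/\sqrt p\,\rceil$ contains a violated point.

Indeed, the expected count in (a) is at most $m^{-\beta/2+o(1)}$. In (b) we have $pm^2/\omega^2\ge\sqrt m$. In (c) there are $cK^2/p$ independent trials of probability $p$. We work on the intersection of these events with $\mathcal E$.

Start with the squares $5W$, where $W$ is a tight block. Whenever $K^3T$ meets $K^3T'$ for two current squares, with $T$ at least as large as $T'$, replace both by $3K^3T$. A square of side $5\omega(3K^3)^j$ has absorbed at least $j+1$ tight blocks, so $j<k$ by (a). We end with at most $n$ squares $T_i$, of side at most $K^C\omega$, whose dilates $K^3T_i$ are disjoint. Put

$$Q_i=KT_i,\qquad R_i=K^2T_i.$$

Fix $i$ and omit it from the notation. Let $g$ minimize $J$ among functions supported in $Q$ that satisfy (2.2) for all $x$ with $3W_x\cap Q\ne\emptyset$. From now on $\mu$, $\lambda$ and $\Lambda$ refer to this subproblem.

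Consider the function equal to $(30L/\omega)\eta$ on the squares $5W$ absorbed by $T$, and to zero elsewhere. It has variation at most $CL\omega$. It satisfies every constraint of the subproblem with slack at least $\omega/L$: at tight points use (4.1), and at all other points the left-hand side of (2.2) is nonpositive. Hence multipliers exist. Inserting this function into the Lagrangian gives

$$J(g)\le CL\omega,\qquad\sum_x\mu_x\le CL^2. \tag{4.2}$$

With $\zeta=\lambda(\eta-g)1_Q$, the optimality conditions are

$$\langle\zeta,g\rangle=J(g),\qquad|\langle\zeta,\psi\rangle|\le J(\psi)\quad\text{for }\psi\text{ supported in }Q. \tag{4.3}$$

**Lemma 8** *The sum of the $\mu_x$ with $3W_x\not\subset Q$ is at most $m^{-20}$.*

*Proof* Place the origin at the center of $T$, and let $M(t)=\sum_{|x|_\infty>t}\mu_x$. For $t$ at least the side of $T$, set $g'=g1_{\{|y|_\infty>t+2\omega\}}$. By (2.9), $J(g-g')\le J(g)$. Hence $J(g')\le2J(g)$, and (4.3) gives

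$$0\le\langle\zeta,g'\rangle=\sum_x\mu_x\langle w_x(\eta-g),g'\rangle.$$

The inner product on the right vanishes for $|x|_\infty\le t$. For an active $x$ with $|x|_\infty>t+4\omega$, it equals $-\frac12(s_x+\|g\|_x^2)\le-\omega/(2L)$. For the remaining $x$ it is at most $X(Q)J(g')\le CL^2\omega$. Thus

$$M(t+4\omega)\le CL^3\big(M(t)-M(t+4\omega)\big).$$

We can iterate this inequality $cK$ times before a square $3W_x$ reaches the boundary of $Q$. The remaining mass is at most $CL^2e^{-cK/L^3}\le m^{-20}$. □

The next lemma shows that a violated constraint controls the gray level around it. It is the only place where the floor is used. Let $\Phi(t)=\min\{t^2,|t|\}$.

**Lemma 9** *For any function $h$ and any $\delta\in\mathbb R$, put $\psi=(h-\delta)1_Q$ and*

$$G=J(\psi)-\langle\zeta,\psi\rangle+\frac12\sum_Q\lambda(h-g)^2.$$

*Then $G\ge0$. If $T$ contains a violated point, then $G\ge m^{-o(1)}\Phi(\omega\delta)$, uniformly in $T$, $h$ and $\delta$.*

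*Proof* The first assertion follows from (4.3). In the second case $g\ne0$, and $J(g)\le\langle\lambda\eta,g\rangle$ implies $\sum_x\mu_x\ge1/L$ by (2.9). We can therefore translate the coordinates so that

$$\sum_{x_1>0}\mu_x<\epsilon_0\le\sum_{x_1\ge0}\mu_x.$$

By (4.2), $\Lambda(\{y_1>\omega/2\})\le CL^2\epsilon_0$. Hence $\lambda\le1$ on this half-plane, and

$$|\langle\lambda\eta,1_F\rangle|\le\tau P(F)\quad\text{for }F\subset Q\cap\{y_1>\omega/2\}, \tag{4.4}$$

where $\tau=CL^3\epsilon_0$. The side $\rho$ of $Q$ is at most $K^C\omega$, so $\tau\rho=o(\omega)$.

Let $E\subset Q$, and let $F$ be a connected component of $E\cap\{y_1>t\}$ that meets $\{y_1>t+\omega/4\}$. We claim that

$$P(E)-P(E\setminus F)\ge\tau P(F)+|F|/\rho. \tag{4.5}$$

Let $j$ count the edges between $F$ and $E\setminus F$, and let $d$ count the columns of $F$. There is at most one such edge in each row, so $j\le\rho$ and $P(F)\ge2j+2d$. Moreover, $j=0$ or $d\ge\omega/5$. The left-hand side of (4.5) equals $P(F)-2j$, and

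$$(1-\tau)P(F)-2j\ge2(1-\tau)d-2\tau j\ge d\ge|F|/\rho.$$

This proves (4.5).

We first use it with $t=\omega/2$ and $E=\{g>s\}$. By (4.3) and the coarea formula, $P(E)=\zeta(E)$ for almost every $s>0$. A component $F$ as above would satisfy

$$P(E)-P(E\setminus F)\le\zeta(F)\le\langle\lambda\eta,1_F\rangle\le\tau P(F),$$

contrary to (4.5). The same argument applies to $\{g<-s\}$. Thus $g=0$, and $\zeta=\lambda\eta$, on $Q\cap\{y_1>3\omega/4\}$.

Next take $t=3\omega/4$ and $\Pi=Q\cap\{y_1>\omega\}$. From an arbitrary $E\subset Q$ remove, one by one, the components of $E\cap\{y_1>t\}$ that meet $\Pi$. By (4.3)–(4.5), $P(E)-|\zeta(E)|\ge|E\cap\Pi|/\rho$. The coarea formula now gives

$$G\ge\sum_\Pi\Big(\frac{|h-\delta|}\rho+\frac{\lambda h^2}2\Big)\ge\lambda(\Pi)\min\Big\{\frac{|\delta|}{2\rho},\frac{\delta^2}8\Big\}.$$

Every $3W_x\subset Q$ with $x_1\ge0$ has at least $\omega^2$ pixels in $\Pi$. By Lemma 8, $\lambda(\Pi)\ge\epsilon_0^2\omega^2/2$. Since $\epsilon_0=m^{-o(1)}$ and $\rho\le K^C\omega$, the assertion follows. □

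### 4.3 The Global Error Estimate

By a *ring* we mean the outermost layer of pixels of a square concentric with $Q$. The outermost ring of $R=KQ$ is denoted by $\partial R$.

**Lemma 10** *If $\delta$ is a median of a function $h$ on $\partial R$, then*

$$J((h-\delta)1_Q)\le J_R(h),\qquad\|h-\delta\|_{1,\partial R}\le5\big(J_{3R}(h)-J_R(h)\big).$$

*Proof* For the first inequality, the coarea formula reduces the task to showing $P(E\cap Q)\le J_R(1_E)$ when $E$ contains at most half of $\partial R$. Let $\rho$ be the side of $Q$. If $J_R(1_E)-J_Q(1_E)\ge4\rho$, this follows from $P(E\cap Q)\le J_Q(1_E)+4\rho$.

Otherwise $1_E$ is constant on one of the $4\rho$ outermost rings in $R$. All but $O(\rho)$ pixels of $\partial R$ are joined to this ring by edge-disjoint straight segments outside $Q$. If the ring lay in $E$, at least $|\partial R|/2-O(\rho)>4\rho$ segments would contain a jump of $1_E$, which is impossible. Hence the ring avoids $E$. The part $E'$ of $E$ inside it satisfies $P(E\cap Q)\le P(E')\le J_R(1_E)$.

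For the second inequality put $\Delta=J_{3R}(h)-J_R(h)$. One of the $K\rho$ rings in $3R\setminus R$ carries variation at most $\Delta/(K\rho)$. Join the at most $4K\rho$ pixels of $\partial R$ to it by edge-disjoint outward segments. For any value $\delta'$ of $h$ on that ring, we get $\|h-\delta'\|_{1,\partial R}\le5\Delta$. A median minimizes this norm. □

*Proof of Theorem 1(iii)* Let $h=u-\hat u$. Each filter meets at most one $Q_i$, and a filter meeting none has positive slack. Therefore $\hat u+\sum_ig_i$ is feasible, and

$$J(h)\le2m+\sum_iJ(g_i). \tag{4.6}$$

Multiply (2.2) by the multipliers of the $i$th subproblem and sum. Complementarity gives $\langle\lambda_i,h^2-2h\eta\rangle\le\langle\lambda_i,g_i^2-2g_i\eta\rangle$. Outside $Q_i$ we have $\lambda_i\le m^{-20}$ by Lemma 8, and $h^2-2h\eta\ge-CL$. Expanding around $g_i$, we obtain

$$\langle\zeta_i,h\rangle\ge J(g_i)+\frac12\sum_{Q_i}\lambda_i(h-g_i)^2-m^{-10}.$$

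Let $\delta_i$ be a median of $h$ on $\partial R_i$, let $G_i$ be the corresponding quantity in Lemma 9, and put $\xi_i=\zeta_i(Q_i)$. Lemma 10 yields

$$J_{R_i}(h)\ge J(g_i)+G_i-\xi_i\delta_i-m^{-10}.$$

Let $\tilde h$ equal $\delta_i$ on each $R_i$, and $h$ elsewhere. By Lemma 10, $J(\tilde h)\le11(J(h)-\sum_iJ_{R_i}(h))$. Summing over $i$ and using (4.6), we find that the terms $J(g_i)$ cancel:

$$\frac1{11}J(\tilde h)+\sum_iG_i\le2m+1+\sum_i\xi_i\delta_i. \tag{4.7}$$

To bound the last sum, condition on the absolute values of all entries of $\eta$. They determine the slacks, the squares $T_i$, and the validity of (2.6) and (a)–(c), which suffice for the existence of the local multipliers. The $i$th subproblem depends only on $\eta$ in $R_i$. Reversing all signs there maps a solution $(g_i,\mu)$ to $(-g_i,\mu)$, and we select the solutions consistently with this symmetry. Then the $\xi_i$ are conditionally independent and symmetric, with $|\xi_i|\le P(Q_i)=4|R_i|^{1/2}/K$.

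Put $\Xi=\sum_i\xi_i1_{R_i}/|R_i|$. By Hoeffding's lemma, $\langle\Xi,\varphi\rangle$ is conditionally sub-Gaussian with variance factor at most $16\|\varphi\|^2/K^2$. The proof of (2.7) therefore gives, outside an event of probability $O(m^{-10})$,

$$\sum_i\xi_i\delta_i=\langle\Xi,\tilde h\rangle\le\frac{CL}K\big(J(\tilde h)+\|\tilde h\|\big).$$

By (2.4), $\|\tilde h\|\le CLm$. Thus (4.7) implies

$$J(\tilde h)+\sum_iG_i\le Cm. \tag{4.8}$$

Cover $\Omega$, with bounded overlap, by squares $V$ of side $D=o(m)$. By (c), each $V$ meets a square $T_i$ containing a violated point. Choose such an index $i=i(V)$. Then $R_i\subset3V$, and each index is chosen a bounded number of times. The Sobolev–Poincaré inequality gives a constant $c_V$ with $\|\tilde h-c_V\|_{3V}\le CJ_{3V}(\tilde h)$. Since $|R_i|\ge\omega^2$, every block $W$ that meets $V$ and no $R_j$ satisfies

$$\|h\|_W\le\omega|\delta_{i(V)}|+CJ_{3V}(\tilde h).$$

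For $s,t\ge0$ we have $\min\{t^2,\omega\}\le\sqrt\omega\,\Phi(t)$ and $\Phi(s+t)\le4\Phi(s)+2t$. Lemma 9 then gives

$$\min\{\|h\|_W^2,\omega\}\le m^{o(1)}\sqrt\omega\,\big(G_{i(V)}+J_{3V}(\tilde h)\big).$$

At most $CK^2/p$ blocks meet a given $V$, and at most $K^Cn$ blocks meet some $R_j$. By (4.8),

$$\sum_{\text{blocks }W}\min\{\|h\|_W^2,\omega\}\le m^{o(1)}\big(m\sqrt\omega/p+n\omega\big).$$

Finally, (2.10) implies $\|h\|_W^2\le CL(\min\{\|h\|_W^2,\omega\}+J_{3W}(h))$, and $J(h)\le2m+CLn\omega$ by (4.2) and (4.6). Using (b), we conclude that

$$\frac{\|h\|^2}{m^2}\le m^{o(1)}\Big(\frac{\sqrt\omega}{pm}+\frac p\omega\Big)=m^{o(1)}\Psi.$$

The excluded events are negligible by (2.4). □

The bounded support of the filter matters for Theorem 1(i). If one takes instead $w_x=1_{W_x}+(\omega/m)1_\Omega$ and $b=w_x(\Omega)+L\omega$, then $0\le s_x\le2L\omega$ on $\mathcal E$. Thus $J(h)\le2m$, and averaging (2.2) gives $\|h\|^2-2\langle\eta,h\rangle\le2Lm$. By (2.7), this nonlocal filter has $\mathcal R\le CL/m$.

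## 5 Conclusions

For periodic anisotropic total variation denoising with the filters (2.1), one deterministic threshold and windows of side $m^{\theta+o(1)}$, $0<\theta<1$, the best error exponent on $\mathcal B$ is $\max\{1/2+\theta/4,\theta\}$. It is always smaller than the exponent $1$ obtained with a scalar parameter. For $\theta\ge2/3$, no choice of threshold or floor improves the exponent given by the rule of [6].

For $\theta<2/3$, a floor tending to zero and a violation probability $p=\omega^{3/4}m^{-1/2}$ attain the optimum. For example, at $\omega\approx\sqrt m$ they reduce the error from $m^{-1/2+o(1)}$ to $m^{-5/8+o(1)}$. The lower bound also holds without a floor, but we have not proved that the optimum is then attained for $\theta<2/3$.

## Appendix A: Proof of Proposition 3

Since $a$ is nondecreasing, we may take $R=\lceil r^{1+\gamma}\rceil$. Write $\ell=\ln r$. In this appendix, "with high probability" refers to $r\to\infty$.

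Realize the pixel values as integrals of planar white noise over the unit squares with corners in $\mathbb Z^2$. For a finite sum $\Gamma$ of oriented closed polygons, let $\eta(\Gamma)$ be the white noise integral of its winding number, and let $|\Gamma|$ be its length. The map $\Gamma\mapsto\eta(\Gamma)$ is additive. The winding number has total variation at most $|\Gamma|$. By the Sobolev inequality, $\eta(\Gamma)$ therefore has standard deviation at most $|\Gamma|/2$. If $\Gamma$ consists of lattice edges in a closed square $Q$, the coarea formula gives

$$|\eta(\Gamma)|\le X(Q)|\Gamma|. \tag{A.1}$$

A *path* is a lattice path that uses no edge twice. For a path $\pi$, define $\eta(\pi)$ by closing it with a straight chord. Put $n=\lfloor r^\gamma/10\rfloor$ and $\tau=a(n)/2$. For lattice points $x,y$ with $1\le s=|x-y|_\infty\le r$, let

$$Y_{xy}=\max_\pi\frac{\eta(\pi)+\tau s}{|\pi|},$$

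where $\pi$ runs over the paths from $x$ to $y$ that stay within distance $s$ of $x$. This is a maximum of Gaussian variables of variance at most one, so it has Gaussian concentration about its mean.

*Step 1: A bound for open paths.* We show that

$$\mathbb EY_{xy}\le a(R)+C\sqrt\ell. \tag{A.2}$$

Consider an $n\times n$ array of cells of the lattice generated by $v=y-x$ and its rotation through a right angle. The array and its $s$-neighborhood lie in a square $Q$ of side $R$. The noise integrals over the cells are independent, with standard deviation $|v|_2\ge s$. Hence, with high probability, some union of cells has a suitably oriented boundary $\Gamma$, consisting of $N\ge1$ cell sides, with $\eta(\Gamma)\ge\tau sN$.

For each oriented cell side $e$, the variable $Y_e$ has the law of $Y_{xy}$. With high probability all $Y_e$ exceed $\mathbb EY_{xy}-C\sqrt\ell$, and $X(Q)\le a(R)+C\sqrt\ell$. Replace each side $e$ of $\Gamma$ by a maximizing path $\pi_e$. By (A.1),

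$$X(Q)\sum_e|\pi_e|\ge\eta(\Gamma)+\sum_e\eta(\pi_e)\ge\sum_eY_e|\pi_e|.$$

This proves (A.2).

From now on let $Q$ be a square of side $r$. Set $\alpha=a(R)+C'\sqrt\ell$ with $C'$ large, and define $F(\pi)=\alpha|\pi|-\eta(\pi)$. Call a path an *$s$-arc* if it ends when it first reaches distance $s$ from its starting point. By (A.2) and a union bound over the endpoints, with high probability

$$F(\pi)\ge\tau s\qquad\text{for every }s\text{-arc }\pi\text{ in }Q. \tag{A.3}$$

*Step 2: Polygons within a short range of scales.* Fix an integer $k$, and let $d=\lceil r^{1/k}\rceil+1$ and $s=d^j$ with $0\le j<k$. Consider a closed polygon $\Gamma$ with lattice vertices $x_0,\dots,x_{N+1}$ in $Q$, where $N\ge1$, $|x_{i+1}-x_i|_\infty\le s$ for $i\le N$, and $|x_i-x_0|_\infty\le ds$ for all $i$.

Round the vertices down to $s\mathbb Z^2$. Replace each side, including the closing side, by one horizontal and one vertical segment between the rounded vertices. The new polygon has length at most $CNs$ and lies in a square of $3d\times3d$ cells of $s\mathbb Z^2$. By (A.1) for this lattice and concentration, its noise integral is at most $C(a(3d)+\sqrt\ell)Ns$ in absolute value.

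The replacement of a side $[x,y]$ adds a closed polygon of length at most $C(s+|x-y|_\infty)$ that depends only on $x,y,s$. By a union bound, its noise integral is at most $C\sqrt\ell$ times that length in absolute value. Thus, with high probability and simultaneously for all such $\Gamma$,

$$|\eta(\Gamma)|\le C\big(a(3d)+\sqrt\ell\big)Ns\le\tfrac12\tau Ns. \tag{A.4}$$

Here $C$ is absolute. The last inequality holds for large $r$ by (2.5), once $k=k(\gamma)$ is chosen large enough.

*Step 3: Induction over the scales.* Assume (A.3) and (A.4). We claim, for $0\le j\le k$, that

$$F(\pi)\ge2^{-j}\alpha|\pi| \tag{A.5}$$

for every path in $Q$ whose vertices, except possibly the last, are at distance less than $d^j$ from the first. For $j=0$ the path has at most one edge, and $\eta(\pi)=0$.

To pass from $j$ to $j+1$, cut $\pi$ into successive $d^j$-arcs $\pi_1,\dots,\pi_N$ and a possibly trivial remainder $\pi_{N+1}$. The induction hypothesis applies to every piece, so we may assume $N\ge1$. Let $\Gamma$ be the polygon through the endpoints of the pieces. By (A.3) and (A.4),

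$$F(\pi)=\sum_{i=1}^{N+1}F(\pi_i)-\eta(\Gamma)\ge\frac12\sum_{i=1}^{N+1}F(\pi_i)\ge2^{-j-1}\alpha|\pi|.$$

This proves (A.5).

The boundary of any set of pixels in $Q$, with either orientation, splits into closed paths. Since $d^k>r$, (A.5) gives $X(Q)\le(1-2^{-k})\alpha$ with high probability. By concentration,

$$a(r)\le(1-2^{-k})a(R)+C\sqrt\ell.$$

As $\sqrt\ell=o(a(r))$ by (2.5), the proposition follows. □
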